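# A Polynomial-Time Approximation Scheme for Information Freshness in Arbitrary Cache Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source that delivers $n$ equally important files through a tree of caches and users. File changes and update requests are independent Poisson processes, and every node has a budget on its total request rate. Maximizing the total binary freshness is a nonconvex problem. For a line of caches, and for one cache with many users, Bastopcu and Ulukus gave alternating maximization methods that find stationary points. We give guarantees relative to the global optimum. Our main result is that, for every fixed $\varepsilon>0$, a policy with at least $1-\varepsilon$ times the optimal freshness can be found in polynomial time on trees of any depth and any branching. For one cache with any number of equally weighted users, we make the running time polynomial in $1/\varepsilon$ as well. For a line of any length with one user, we make it polynomial in $\log(1/\varepsilon)$. On a line with distinct change rates, we also show that the best of at most $n$ candidates, each the limit of an explicit iteration, is exactly optimal.

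## I. Introduction

Content that changes over time often reaches its users through several layers of caches, each of which can refresh only a limited number of files per unit time. Timeliness in such systems has been measured by age of information [2] and by binary freshness, the fraction of time that a copy agrees with the source [3]. These metrics have been studied for web crawling [3], [4], single caches [5], caches with limited storage [6], [7], gossip networks [8], parallel relays [9], non-Poisson updating [10] and Markov sources [11].

In this work, we allocate update rates so as to maximize binary freshness in a tree. Section III treats a line of caches, Section IV treats one cache with many users, and Section V treats all trees.

The closest works are [1], [8] and [9]. Bastopcu and Ulukus [1] introduce the model, derive the freshness of a line, and optimize the first two topologies by alternating maximization. They point out that their method has no global guarantee, and they propose more general networks as a future direction. Reference [8] computes freshness in arbitrary networks for given rates. Reference [9] bounds the loss of a parallel relay policy relative to the single-cache optimum, but it relies on the method of [1] to look for that optimum.

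An objective of the same form as the line objective arises in power loading for amplify-and-forward relays [12]. The difficulty is also related to allocation with S-shaped returns. With one budget, it is classical that at most one activity operates where its return is strictly convex [13], while general sigmoidal programs are NP-hard [14]. Here there is one budget per node, so the routine approach of discretizing all budgets takes time exponential in the size of the network.

In this paper, we compute a policy within a factor $1-\varepsilon$ of the global optimum in the following times, where $L$ is the bit length of the input.

| Network | Guarantee in [1] | Our running time |
|---|---|---|
| Line of caches, one user | stationary point | $\mathrm{poly}(L,\log(1/\varepsilon))$, Theorem 2 |
| One cache, equally weighted users | stationary point | $\mathrm{poly}(L,1/\varepsilon)$, Theorem 3 |
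| Any tree, any node weights | not treated | $(L/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, Theorem 4 |

We are not aware of earlier guarantees of this kind for these problems. Theorem 1 describes the exact optimum of a line with distinct change rates. Section VI shows that the method of [1] can miss the optimum by an unbounded factor.

We borrow several standard tools: rearrangement [15], a reweighting iteration in the style of Blahut and Arimoto [16], the ellipsoid method [17], rounded dynamic programming [18], the shifting technique [19], and grouping of sorted items [20].

## II. System Model and Problem Formulation

The source is the root of a tree with $N$ other nodes. File $i$ changes at rate $\lambda_i$, where $0<\lambda_1\le\dots\le\lambda_n$. We write $\Lambda_k=\sum_{i\le k}\lambda_i$. Node $v$ requests file $i$ from its parent at rate $c_{vi}$ and has a budget $C_v>0$. All these processes are independent Poisson processes, and transfers are instantaneous.

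Let $x_{vi}=c_{vi}/\lambda_i$ and $p(x)=x/(1+x)$. For a vector $x$, let $f(x)=\prod_r p(x_r)$. Let $P(v)$ be the set of non-root nodes on the path to $v$, including $v$. The copy at $v$ depends only on this path, so the formula of [1, Sec. IV] gives its average freshness:
$$F_v(i)=\prod_{r\in P(v)}p(x_{ri}).\tag{1}$$
Given weights $w_v\ge0$, our problem is
$$F^*=\max_{x\ge0}\ \sum_v w_v\sum_{i=1}^nF_v(i)\quad\text{s.t.}\quad\sum_{i=1}^n\lambda_ix_{vi}\le C_v\ \text{ for all }v.\tag{2}$$
The problems of [1] have $w_v=1$ at users and $w_v=0$ at caches. For running times, all data are rational, $L\ge n+N$ is their bit length, and $0<\varepsilon\le1/2$.

We call a policy *ordered* if $x_{v1}\ge\dots\ge x_{vn}$ at every node. The first lemma lets us restrict attention to such policies.

**Lemma 1.** *Problem (2) has an ordered optimal policy.*

**Proof:** For $i<j$, replace $(x_{vi},x_{vj})$ by their maximum and minimum, at all nodes simultaneously. No node spends more than before. The product $F_v(i)F_v(j)$ is unchanged, and the new $F_v(i)$ is at least both old values. Hence $F_v(i)+F_v(j)$ does not decrease. Finitely many such steps sort all nodes. ∎

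## III. Freshness Maximization for a Line of Caches

In this section, the tree is a path with $h\ge2$ non-root nodes, of which the last is the only user. With $x_i=(x_{1i},\dots,x_{hi})$, the objective is $\sum_i f(x_i)$. We assume that the $\lambda_i$ are distinct, and we remove this assumption in Theorem 2.

An ordered optimal policy leaves no budget unused and spends nothing on a file with zero freshness, since any such rate could go to file 1. Thus, for some $k$, it has positive rates exactly on files $1,\dots,k$, and there are multipliers $\beta_r>0$ with
$$x_{ri}(1+x_{ri})=\frac{\pi_i}{\beta_r\lambda_i},\qquad \sum_{i\le k}\lambda_ix_{ri}=C_r,\tag{3}$$
where $\pi_i=f(x_i)$. We call any ordered policy with these properties *$k$-stationary*. There is exactly one for $k=1$, so we fix $k\ge2$.

Let $e(x)=1/(1+2x)$ and $D(x)=1-\sum_re(x_r)$. In the direction with components $x_r(1+x_r)a_r$, we have $(\log f)'=\sum_ra_r$ and
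$$(\log f)''=-\sum_r\frac{a_r^2}{e(x_r)},\qquad \frac{f''}{f}=\Big(\sum_ra_r\Big)^2-\sum_r\frac{a_r^2}{e(x_r)}\le-D(x)\sum_r\frac{a_r^2}{e(x_r)},\tag{4}$$
by the Cauchy–Schwarz inequality. Since $D$ is strictly concave, $f$ is strictly concave on the convex set $\{D\ge0\}$. For $\kappa>0$, consider the concave program
$$\max\ \sum_{i<k}f(x_i)+\kappa\log f(x_k)\quad\text{s.t.}\quad\sum_{i\le k}\lambda_ix_{ri}\le C_r,\quad D(x_i)\ge0\ \ (i<k),\tag{5}$$
over positive $x$. When it is feasible, it has a unique maximizer $x(\kappa)$, which is continuous in $\kappa$.

We call $\kappa$ *regular* if $D(x_i)>0$ and $f(x_i)>\kappa$ for all $i<k$. The regular set is open. On it, (3) holds with $\pi_k=\kappa$ and $\pi_i=f(x_i)$ for $i<k$. Moreover, $x(\kappa)$ is smooth there, by (4) and the implicit function theorem. Define
$$z=f(x_k),\qquad \omega=\kappa/z,\qquad \Phi=\sum_{i\le k}f(x_i),\qquad T=\sum_{i\le k}\pi_i .$$
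The next lemma places all $k$-stationary policies on this one curve.

**Lemma 2.** *At a regular $\kappa$, we have $x_1>\dots>x_k$ componentwise. The $k$-stationary policies are exactly the points $x(\kappa)$ with $\kappa$ regular and $\omega(\kappa)=1$.*

**Proof:** Let $g(y)$ be the positive root of $x(1+x)=y$. Put $t_i=\pi_i/\lambda_i$ and $X(t)=(g(t/\beta_r))_r$, so that (3) gives $x_i=X(t_i)$. As a function of $\log t$, the quantity $\psi=\log t-\log f(X(t))$ has derivative $D(X(t))$, so it is strictly convex. Whenever $\pi_i=f(x_i)$, its value at $t_i$ is $-\log\lambda_i$.

At a regular $\kappa$, the points $t_1,\dots,t_{k-1}$ lie on the increasing branch of $\psi$. Hence $t_1>\dots>t_{k-1}$. Also $t_{k-1}>t_k$, because $\pi_{k-1}>\kappa$. If $\omega=1$, the policy is therefore $k$-stationary.

Conversely, a $k$-stationary policy has $t_1>\dots>t_k$, since it is ordered and the values of $\psi$ are distinct. Convexity gives
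$$D(x_i)\ge\frac{\log(\lambda_k/\lambda_i)}{\log(t_i/t_k)}>0,\qquad i<k.\tag{6}$$
Thus the policy satisfies the KKT conditions of (5) with $\kappa=f(x_k)$, and this $\kappa$ is regular. ∎

A dot will denote differentiation with respect to $\log\kappa$. Write $e_{ri}=e(x_{ri})$, $D_i=D(x_i)$, and
$$a_{ri}=\frac{\dot x_{ri}}{x_{ri}(1+x_{ri})},\qquad \xi_i=\sum_ra_{ri},\qquad \zeta_i=\frac{\dot\pi_i}{\pi_i},\qquad \eta_r=\frac{\dot\beta_r}{\beta_r}.$$
Then $\xi_i$ is the derivative of $\log f(x_i)$. We have $\zeta_i=\xi_i$ for $i<k$, and $\zeta_k=1$. Differentiating (3) gives
$$a_{ri}=e_{ri}(\zeta_i-\eta_r),\qquad \sum_i\pi_ia_{ri}=0.\tag{7}$$
Summing these equations over $r$ gives
$$D_i\zeta_i+\sum_re_{ri}\eta_r=0\ \ (i<k),\qquad \sum_i\pi_i\xi_i=0,\tag{8}$$
and therefore
$$\dot\Phi=(1-\omega)\dot z,\qquad \dot T=z\dot\omega.\tag{9}$$
We now determine how the curve moves.

**Lemma 3.** *At a regular $\kappa$, we have $\zeta_{k-1}<\eta_r<1$ for all $r$, $\zeta_{k-1}<0$, and $0<\xi_k\le h$. In particular, $x_{k-1}$ decreases componentwise and $z$ increases. The regular set is empty or is an interval $(0,\bar\kappa)$.*

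**Proof:** By (7), each $\eta_r$ is an average of $\zeta_1,\dots,\zeta_k$ with positive weights. For $i<k-1$, (8) gives
$$D_i\zeta_i=D_{k-1}\zeta_{k-1}+\sum_r(e_{r,k-1}-e_{ri})\eta_r ,$$
so $\zeta_i$ is an average of $\zeta_{k-1}$ and the $\eta_r$ with positive weights. By (8), the number $0$ is such an average too. Hence the $\zeta_i$ are not all equal to $1$, and their extreme values can be attained only at $i=k-1$ and $i=k$. It follows that $\zeta_{k-1}<0$ and $\zeta_{k-1}<\eta_r<1$. By (7), $a_{r,k-1}<0<a_{rk}$.

Equation (7) also gives $\sum_i\pi_i\big(\sum_ra_{ri}^2/e_{ri}-\zeta_i\xi_i\big)=0$. The terms with $i<k$ are nonnegative by (4). Thus $\xi_k\ge\sum_ra_{rk}^2\ge\xi_k^2/h$.

Finally, suppose that a component of the regular set has left endpoint $\kappa_0>0$, and take $\kappa_1$ in that component. Lemma 2, monotonicity and continuity give $x_i(\kappa_0)\ge x_{k-1}(\kappa_1)$ for all $i<k$. Then $\kappa_0$ is regular, which is a contradiction. ∎

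The following lemma is the key step for a line.

**Lemma 4.** *Every critical point of $\omega$ in the regular interval is a strict local minimum. Hence there is at most one.*

**Proof:** The derivative of $\log\omega$ is $1-\xi_k$. So we assume $\xi_k=1$ and must show that $\dot\xi_k<0$. At such a point, $\zeta_i=\xi_i$ for all $i$.

We first show that $a_{ri}<0$ for all $r$ and all $i<k$. Let $\sigma_r=\sum_{i\le k}\pi_ie_{ri}$. By (7) and (8),
$$\sigma_r\eta_r=\sum_{i<k}\pi_i(e_{ri}-e_{rk})\zeta_i=\sum_sA_{rs}\eta_s,\qquad A_{rs}=\sum_{i<k}\frac{\pi_i(e_{rk}-e_{ri})e_{si}}{D_i}>0.$$
Moreover, $\sum_r(1-\eta_r)(e_{rk}-e_{ri})=D_i(1-\zeta_i)$ for $i<k$, which gives $\sum_r(1-\eta_r)A_{rs}=\sigma_s(1-\eta_s)$.

Multiply the inequalities $\sigma_r|\eta_r|\le\sum_sA_{rs}|\eta_s|$ by $1-\eta_r>0$ and add them. The two sides become equal, so the $\eta_r$ cannot take both signs. By (8) with $i=k-1$, they are nonnegative and not all zero. Then (8) gives $\zeta_i<0$ for all $i<k$, and (7) gives $a_{ri}<0$.

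Next, differentiating (7) gives
$$\frac{\dot a_{ri}}{e_{ri}}+\frac{(\zeta_i-\eta_r)^2-a_{ri}^2}{2}=\dot\zeta_i-\dot\eta_r,\qquad\sum_i\pi_i(\dot a_{ri}+\zeta_ia_{ri})=0.$$
Multiply the first equation by $\pi_ia_{ri}$ and sum over $r$ and $i$. The terms containing $\eta_r$ or $\dot\eta_r$ cancel, by the second equation and (7). For $i<k$, the terms $\zeta_i\dot\xi_i$ and $\xi_i\dot\zeta_i$ also cancel. What remains is
$$-2\kappa\dot\xi_k=\sum_{i\le k}\pi_i\Pi(a_i),\qquad \Pi(a)=\Big(\sum_ra_r\Big)^3-\sum_ra_r^3,\tag{10}$$
where $a_i=(a_{ri})_r$. The cubic form $\Pi$ has nonnegative coefficients, so it is superadditive on positive vectors. It is positive on them because $h\ge2$. Since $a_k=\sum_{i<k}(\pi_i/\kappa)(-a_i)$ and $\pi_i>\kappa$,
$$\kappa\,\Pi(a_k)\ge\sum_{i<k}\frac{\pi_i^3}{\kappa^2}\Pi(-a_i)>-\sum_{i<k}\pi_i\Pi(a_i).$$
Thus the sum in (10) is positive. ∎

We can now describe the optimum. Consider the following iteration on files $1,\dots,k$, started from $s_1=\dots=s_k=1$:
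$$x_{ri}=g(s_iy_r),\ \text{ where $y_r$ solves }\sum_{i\le k}\lambda_ig(s_iy_r)=C_r;\qquad s_i\leftarrow\frac{f(x_i)/\lambda_i}{f(x_k)/\lambda_k}.\tag{11}$$
Every iterate is feasible. The first one is the $\lambda$-proportional baseline of [1], restricted to $k$ files.

**Theorem 1.** *On a line with distinct change rates, there are at most two $k$-stationary policies for each $k$. If there is any, iteration (11) converges to the best one. Hence the best of these at most $n$ limits is globally optimal.*

**Proof:** By Lemma 4, $\omega=1$ has at most two regular roots. If there are two, then $\omega<1$ between them, and (9) shows that the larger root has the larger $\Phi$.

The update in (11) can be written as
$$\log s_i\leftarrow\log\frac{\lambda_k}{\lambda_i}+\sum_r\int_1^{s_i}\frac{du}{u\sqrt{1+4uy_r}} .$$
Each $y_r$ is decreasing in $s$. So the update is monotone on $\{s\ge\mathbf 1,\ s_k=1\}$, and it preserves $s_1\ge\dots\ge s_k$. Every $k$-stationary policy gives a fixed point $s_i=t_i/t_k$.

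The iterates increase and stay below all these fixed points. They therefore converge to the least one. It has the largest $y_r$, hence the largest $\kappa=f(x_k)$, hence the largest $\Phi$. ∎

Theorem 1 does not bound the speed of convergence. For a running time bound, we use bisection on $\kappa$.

**Theorem 2.** *On a line of any length with one user, a policy with freshness at least $(1-\varepsilon)F^*$ can be computed in time $\mathrm{poly}(L,\log(1/\varepsilon))$.*

**Proof:** Below, "poly" means polynomial in $L$ and $\log(1/\varepsilon)$. Multiplying $\lambda_i$ by $1+i\varepsilon/(2hn)$ makes the change rates distinct. It lowers the freshness of any given request rates by a fraction at most $\varepsilon/2$. So we assume distinct rates and aim for an additive error $\varepsilon F_0/2$, where $F_0=\prod_rp(C_r/\lambda_1)\le F^*$.

We evaluate the $1$-stationary policy and run the search below for each $k\ge2$, with a polynomial time limit. We return the best feasible policy encountered. It suffices to analyze a $k\ge 2$ for which some optimal $x^*=x(\kappa^*)$ is $k$-stationary.

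*Margins.* We have $f(x_1^*)\ge F_0/n$ and $x^*_{r1}\le C_r/\lambda_1$, so (3) gives $\beta_r\ge2^{-\mathrm{poly}}$. Also $\kappa^*\le x^*_{1k}x^*_{2k}\le(\kappa^*)^2/(\beta_1\beta_2\lambda_k^2)$, so $\kappa^*\ge2^{-\mathrm{poly}}$. By (6), we can fix in advance a number $\gamma=2^{-\mathrm{poly}}$ such that
$$\gamma\le\varepsilon F_0/(8h),\qquad \kappa^*\ge2\gamma,\qquad D(x_i^*)\ge4\gamma\ \ (i<k).$$
For $\kappa\le\kappa^*$, Lemmas 2 and 3 and (9) give
$$D(x_i(\kappa))\ge4\gamma\ \ (i<k),\qquad z(\kappa)\ge\kappa^*(\kappa/\kappa^*)^h,\qquad F^*-\Phi(\kappa)\le h(\kappa^*-\kappa).\tag{12}$$

*Evaluation.* For $\kappa\in[\gamma,1]$, add to (5) the constraints $D(x_i)\ge\gamma$ for $i<k$, and $x_{rk}\ge\gamma^h$. By (12), the maximizer is unchanged when $\kappa\le\kappa^*$. The constraints on $x_k$ are never active. Indeed, comparing the optimality conditions for two values of $\kappa$ shows that $f(x_k)$ is nondecreasing in $\kappa$, and $z(\gamma)>\gamma^h$.

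The feasible set contains a ball of radius $2^{-\mathrm{poly}}$ around $(1-\gamma)x^*$, and its coordinates lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. On this set the objective is $2^{\mathrm{poly}}$-Lipschitz and, by (4), $2^{-\mathrm{poly}}$-strongly concave.

The ellipsoid method maximizes an efficiently computable concave function over a convex body with a separation oracle. Its time is polynomial in the dimension and in the logarithms of the inner and outer radii, the Lipschitz constant and the accuracy [17]. We therefore obtain in polynomial time a feasible point at which $D(x_i)$, $f(x_i)$, $\omega$, $\Phi$ and $T$ are within $\gamma$ of their values at the maximizer. We mark these computed values with a tilde.

*Search.* Evaluate $\kappa=\gamma$, and then bisect $[\gamma,1]$ for $\lceil\log_2(1/\gamma)\rceil$ steps. Keep the lower half exactly when the midpoint $\kappa$ passes one of these tests:

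- (a) $\tilde D(x_i)\le2\gamma$ for some $i<k$;
- (b) $\tilde f(x_i)\le\kappa+\gamma$ for some $i<k$;
- (c) $\tilde T(\kappa)\ge\tilde T(\gamma)+3\gamma$ and $\tilde\omega(\kappa)\ge1-\gamma$.

If $\Phi(\gamma)\ge F^*-6\gamma$, the first evaluation is good enough. Otherwise $T(\gamma)\le\Phi(\gamma)+\gamma<F^*-5\gamma$.

By Lemma 4, $\omega$ increases on $[\kappa^*,\bar\kappa)$, since otherwise (9) would give $\Phi>F^*$ just above $\kappa^*$. Suppose that a midpoint $\kappa\ge\kappa^*$ fails (a) and (b). Then no added constraint is active and $\kappa$ is regular. Hence $\omega(\kappa)\ge1$ and $T(\kappa)\ge T(\kappa^*)=F^*$, so (c) holds. Thus every midpoint $\kappa\ge\kappa^*$ passes a test.

Now suppose that a midpoint $\kappa<\kappa^*$ passes a test. By (12), it is not (a).

- If it is (b), then $\kappa^*<f(x_{k-1}(\kappa))\le\kappa+2\gamma$. So $\Phi(\kappa)\ge F^*-2h\gamma$ by (12).
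- If it is (c), then $T(\kappa)>T(\gamma)$. By (9) and Lemma 4, $\omega$ increases on $[\kappa,\kappa^*]$. It is at least $1-2\gamma$ there, so $\Phi(\kappa)\ge F^*-2\gamma$ by (9).

If no such midpoint occurs, the final lower endpoint lies in $[\kappa^*-\gamma,\kappa^*]$, and (12) applies. In every case, some evaluated policy is within $4h\gamma\le\varepsilon F_0/2$ of $F^*$. ∎

## IV. Freshness Maximization for a Cache with Many Users

In this section, one cache with budget $C$ serves $d$ users with budgets $U_1,\dots,U_d$ and unit weights. Let $p_i$ be the freshness of file $i$ at the cache, which costs the rate $\lambda_ip_i/(1-p_i)$. By Lemma 1, we may take $p_1\ge\dots\ge p_n$ with $p_1>0$.

Let $S_j=\sum_{i\le j}\sqrt{\lambda_ip_i}$. The next lemma shows that, for every user, this one number summarizes the first $j$ files.

**Lemma 5.** *For such $p$, the largest total freshness of a user with budget $U$ is*
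$$\sum_{j=1}^n\frac{U+\Lambda_{j-1}}{U+\Lambda_j}\left[\left(\sqrt{p_j}-\frac{\sqrt{\lambda_j}\,S_{j-1}}{U+\Lambda_{j-1}}\right)^{\!+}\right]^2.\tag{13}$$

**Proof:** Put $\rho_i=\sqrt{p_i/\lambda_i}$, which is nonincreasing in $i$. The user's problem is concave. As in [1], its solution has rates $\lambda_i(\rho_i/\vartheta-1)^+$, where $\vartheta$ solves $\sum_i\lambda_i(\rho_i-\vartheta)^+=U\vartheta$. Comparing the two sides of this equation at $\rho_j$ shows that file $j$ is served exactly when $\rho_j>S_{j-1}/(U+\Lambda_{j-1})$.

If the served files are $1,\dots,J$, then $\vartheta=S_J/(U+\Lambda_J)$, and the freshness is $\sum_{i\le J}p_i-S_J^2/(U+\Lambda_J)$. With $A=U+\Lambda_{j-1}$, the $j$th increment of this expression is
$$\lambda_j\rho_j^2-\frac{(S_{j-1}+\lambda_j\rho_j)^2}{A+\lambda_j}+\frac{S_{j-1}^2}{A}=\frac{\lambda_j(A\rho_j-S_{j-1})^2}{A(A+\lambda_j)}.$$
Adding the increments gives (13). ∎

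**Theorem 3.** *For one cache and any number of equally weighted users, a policy with freshness at least $(1-\varepsilon)F^*$ can be computed in time $\mathrm{poly}(L,1/\varepsilon)$.*

**Proof:** Every $p_i$ is at most $\bar p=C/(C+\lambda_1)$, so user $v$ obtains at most $\bar pU_v/\lambda_1$. Serving only file 1 gives it $\bar pU_v/(U_v+\lambda_1)$. This policy suffices if all $U_v\le\varepsilon\lambda_1$. Otherwise, it shows that $F^*\ge\varepsilon\bar p/2$.

Let $Z=\lceil12nd/\varepsilon^2\rceil$. We round three quantities.

1. Restrict each $p_j$ to multiples of $\bar p/Z$. Rounding an ordered optimum down preserves order and feasibility, and loses at most $nd\bar p/Z$.
2. Let $\hat S_0=0$, and let $\hat S_j$ be $\hat S_{j-1}+\sqrt{\lambda_jp_j}$ rounded up to an integer power of $1+1/(nZ)$. Then $S_j\le\hat S_j\le(1+2/Z)S_j$. Using $\hat S$ in (13) lowers each term by at most $\bar p/Z$. This is because $[(a-b)^+]^2$ falls by at most $(4/Z)(a-b)^+b\le a^2/Z$ when $b$ grows by a factor $1+2/Z$.
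3. Sum the $j$th terms over all users, and round this reward down to a multiple of $\bar p/Z$.

The rounded objective never exceeds the true one, and the total loss is at most $3nd\bar p/Z\le\varepsilon F^*/2$.

We maximize the rounded objective by dynamic programming over $j$. A state consists of $j$, $p_j$, $\hat S_j$ and the accumulated reward. It stores the least cache rate needed to reach it, and transitions require $p_{j+1}\le p_j$. There are $\mathrm{poly}(L,1/\varepsilon)$ states. Each rounding involves a single square root, so it can be performed exactly.

We select the best final state with cache rate at most $C$. The users take the rates from Lemma 5, rounded down to rationals with relative error at most $\varepsilon/2$. ∎

## V. Freshness Maximization for Arbitrary Trees

In this section, we solve (2) approximately with no restriction on the tree or the node weights. Define
$$R_v=\sum_{r\in P(v)}\frac1{C_r}.$$
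Roughly speaking, node $v$ can keep fresh the files with $\Lambda_i\le1/R_v$. Much earlier files can be supplied at negligible cost, and the rates of much later files can be merged into earlier ones. We use this to split the tree into independent problems of bounded dimension.

The following lemma controls merging, uniformly in the length of the path.

**Lemma 6.** *Let $x^{(1)},x^{(2)},\dots$ be finitely many nonnegative vectors whose sum is at most $X$ componentwise, and let $S=\sum_jf(x^{(j)})$. Then*
$$f(X)\ge\frac S{1+S},\qquad S\le\Big(\sum_r\frac1{X_r}\Big)^{-1}.\tag{14}$$

**Proof:** If some $X_r=0$, then $S=0$ and there is nothing to prove. Let $\Omega=f/(1-f)$. In dimension one, $\Omega(x)=x$. Appending a coordinate $y$ changes $\Omega$ into $\Omega y/(1+\Omega+y)$.

The map $(a,b)\mapsto ab/(1+a+b)$ is nondecreasing. It is also superadditive, being the product of the concave homogeneous function $ab/(a+b)$ and the nondecreasing function $(a+b)/(1+a+b)$. By induction, $\Omega$ is nondecreasing and superadditive in every dimension. Hence $S\le\Omega(X)$, which is the first claim. The second follows from $1/\Omega(X)=\prod_r(1+1/X_r)-1\ge\sum_r1/X_r$. ∎

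We now define the decomposition. Let
$$q=\max\{100,\lceil9/\varepsilon\rceil\},\qquad M=q^{7q},\qquad\theta=\min\Big\{\min_vR_v,\ \frac1{q^4\lambda_1}\Big\}.$$
For a *shift* $s\in\{0,\dots,q-1\}$ and $\ell\ge0$, put
$$\theta_\ell=\theta q^{7s}M^{\ell-1},\qquad B_\ell=\frac1{q^4\theta_\ell},\qquad k_\ell=\max\{0\le k\le n:\Lambda_k\le B_\ell\}.$$
Since $\theta_0<\theta$, we have $k_0\ge1$. Let $\ell^*$ be the last index with $k_\ell\ge1$; it is polynomially bounded in $L$. The *level* of $v$ is the largest $\ell\le\ell^*$ with $\theta_\ell<R_v$. Levels do not decrease along a path.

The ratio $\Lambda_k/k$ is nondecreasing, and $\Lambda_{k_{\ell+1}+1}>B_\ell/M$ whenever $k_{\ell+1}<k_\ell$. Therefore
$$k_\ell\le M(k_{\ell+1}+1).\tag{15}$$

*Level problem $\ell$* involves only the nodes of level $\ell$, with their full budgets, and the files $k_{\ell+1}<i\le k_\ell$. Let $P_\ell(v)$ be the part of $P(v)$ in level $\ell$. The objective is $\sum_vw_vH_v$, where
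$$H_v=k_{\ell+1}+\sum_{k_{\ell+1}<i\le k_\ell}G_v(i),\qquad G_v(i)=\prod_{r\in P_\ell(v)}p(x_{ri}).$$
Thus all earlier levels are treated as perfect, and the first $k_{\ell+1}$ files are treated as free. Let $V_\ell$ be the optimal value. We first show that dropping the later files costs little.

**Lemma 7.** *For some shift, $\sum_{\ell\le\ell^*} V_\ell\ge(1-2/q)F^*$.*

**Proof:** Fix an ordered optimal policy $x$. Call a node of level $\ell$ *bad* if $R_v\le q^7\theta_\ell$. A bad node has $R_v\in(\theta q^{7j},\theta q^{7(j+1)}]$ for some $j\equiv s\pmod q$. So each node is bad for at most one shift. Choose a shift for which the bad nodes contribute at most $F^*/q$.

Fix a level $\ell$ and write $k=k_\ell$. At each node $r$ of this level, merge the files modulo $k$:
$$X_{rj}=\sum_{t\ge0}x_{r,j+tk},\qquad1\le j\le k,$$
where terms beyond $n$ are zero. This respects the budgets, since $\lambda_j\le\lambda_{j+tk}$.

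Let $v$ be a node of this level that is not bad. Put $g_i=\prod_{r\in P_\ell(v)}p(x_{ri})$, which is nonincreasing in $i$ and at least $F_v(i)$. We have
$$R':=\sum_{r\in P_\ell(v)}\frac1{C_r}\ge R_v-\theta_\ell\ge3q^6\theta_\ell=\frac{3q^2}{B_\ell}.$$
If $k=n$, merging changes nothing. Otherwise $\Lambda_{k+1}>B_\ell$. Since $x_{r,k+1}\le C_r/\Lambda_{k+1}$ and $\sum_{i>k}x_{ri}\le C_r/\lambda_{k+1}$, Lemma 6 gives
$$g_{k+1}\le\frac1{B_\ell R'},\qquad\sum_{i>k}g_i\le\frac1{\lambda_{k+1}R'}\le\frac{2k}{B_\ell R'}.$$
The last step uses $\Lambda_{k+1}\le2k\lambda_{k+1}$. By monotonicity of $g_i$, for every $j\le k$,
$$\sum_{t\ge1}g_{j+tk}\le g_{k+1}+\frac1k\sum_{i>k}g_i\le\frac1{q^2}.$$

Let $S=\sum_{t\ge0}g_{j+tk}$. After merging, the product for file $j$ is at least $g_j\ge S-1/q^2$. By Lemma 6, it is also at least $S/(1+S)$. We use the first bound if $S\ge1/q$ and the second otherwise. In both cases, the product is at least $(1-1/q)S$.

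Sum over $j$, and count each of the first $k_{\ell+1}$ files as $1$. The merged solution then has $H_v\ge(1-1/q)\sum_iF_v(i)$ at every node that is not bad. ∎

Next, we turn solutions of the level problems into one policy. The loss does not grow with the number of levels.

**Lemma 8.** *Given feasible solutions of all level problems, we can construct in polynomial time a feasible policy for (2) with $\sum_iF_v(i)\ge(1-4/q)H_v$ at every node.*

**Proof:** At level $\ell^*$, use the given solution unchanged. At a level $\ell<\ell^*$, multiply the given rates by $1-q^{-3}$, and serve the free files with
$$x_{vi}=\frac{C_v}{2q^3\sqrt{\Lambda_iB_{\ell+1}}},\qquad i\le k_{\ell+1}.$$
Round these numbers down to rationals with relative error at most $1/q$. All other rates are zero. Since $\lambda_i/\sqrt{\Lambda_i}\le2(\sqrt{\Lambda_i}-\sqrt{\Lambda_{i-1}})$, the free files cost at most $C_v/q^3$. So the policy is feasible.

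Let $j\le\ell^*$ and $i\le k_j$. File $i$ is free at every level $\ell<j$. On any path, the nodes of such a level satisfy $\sum_r1/C_r\le\theta_{\ell+1}$. Before rounding, they therefore satisfy
$$\sum_r\frac1{x_{ri}}\le2q^3\sqrt{B_jB_{\ell+1}}\;\theta_{\ell+1}=\frac2q\,M^{-(j-\ell-1)/2}.$$
The sum over all $\ell<j$ is at most $3/q$, even after rounding. Since $p(x)\ge1-1/x$, the levels before $j$ contribute a factor of at least $1-3/q$ to (1). Taking $j=\ell^*$ proves the claim at the last level, which has no free files.

Now let $v$ have level $\ell<\ell^*$. Put $G_v(i)=1$ for the free files, and let $\delta=2/q^3$. Bernoulli's inequality gives $p((1-q^{-3})x)\ge p(x)^{1+\delta}$. Use the preceding bound with $j=\ell+1$ for the free files and with $j=\ell$ for the others. This gives $F_v(i)\ge(1-3/q)G_v(i)^{1+\delta}$ for all $i\le k_\ell$. By convexity,
$$\sum_iF_v(i)\ge(1-3/q)\,H_v\,(H_v/k_\ell)^{\delta}.$$
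Since $H_v\ge k_{\ell+1}\ge1$, (15) gives $H_v/k_\ell\ge1/(2M)$. Finally, $(2M)^{-\delta}\ge1-\delta\ln(2M)\ge1-1/q$ for $q\ge100$. ∎

It remains to solve a level problem. The bound (15) makes its dimension effectively constant.

**Lemma 9.** *A solution of level problem $\ell$ with value at least $(1-3/q)V_\ell$ can be computed in time $(Lq)^{O(q^2\log q)}$.*

**Proof:** The case $k_\ell=k_{\ell+1}$ is trivial. Otherwise, divide the files $k_{\ell+1}<i\le k_\ell$ into consecutive blocks, where a block starting at $i$ ends at $\min\{k_\ell,\,i+\lfloor i/q\rfloor\}$. Successive starting points grow by a factor larger than $1+1/q$. By (15), there are $K=O(q\log M)=O(q^2\log q)$ blocks.

Take an ordered optimal solution, which exists by Lemma 1. At every node, lower each $x_{vi}$ to its value at the end of its block. For a fixed $v$, let $g_i$ be the old $G_v(i)$, extended by $1$ for $i\le k_{\ell+1}$ and by $0$ for $i>k_\ell$. The new $i$th term is at least $g_{i+\lfloor i/q\rfloor}$.

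The map $i\mapsto i+\lfloor i/q\rfloor$ is injective and misses only the integers $t(q+1)-1$ with $t\ge1$. Since $g_i$ is nonincreasing, the missed terms sum to at most $\sum_tg_{tq}\le H_v/q$. So we lose at most a fraction $1/q$.

Now let $Z=NKq$ and $\alpha=1-1/(Nq)$. We require node $v$ to give block $b$ the rate $z_bC_v/Z$, split in proportion to the $\lambda_i$. Here the $z_b$ are positive integers with sum at most $Z$. If the block had a share $\phi_b$ of the budget, the choice $z_b=\lfloor(Z-K)\phi_b\rfloor+1$ is feasible and gives it at least the share $\alpha\phi_b$.

In the objective, we also round each factor $p$ down to a power $\alpha^{E_{vb}(z)}$. Its exponent is an integer between $0$ and $(Lq)^{O(1)}$. Since $p(\alpha x)\ge\alpha p(x)$, these two roundings leave each product at least $\alpha^{2N}\ge1-2/q$ times as large.

For a vector $E$ of $K$ exponents accumulated above $v$, define
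$$W(v,E)=\max_z\Big\{w_v\sum_b|b|\,\alpha^{E_b+E_{vb}(z)}+\sum_{v'}W\big(v',E+E_v(z)\big)\Big\},$$
where $v'$ ranges over the children of $v$ in level $\ell$. We evaluate this recursion from the leaves upward and read off the solution at $E=0$ for the top nodes of the level. It maximizes the rounded objective exactly, and that objective never exceeds the true one. There are $(Lq)^{O(K)}$ states and choices, and all numbers have $(Lq)^{O(1)}$ bits. ∎

Combining these lemmas gives our main result.

**Theorem 4.** *For every tree and all nonnegative node weights, a feasible policy for (2) with freshness at least $(1-\varepsilon)F^*$ can be computed deterministically in time $(L/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$.*

**Proof:** For each of the $q$ shifts, solve the level problems by Lemma 9 and assemble a policy by Lemma 8. Return the best of these policies. By Lemma 7, its freshness is at least
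$$(1-4/q)(1-3/q)(1-2/q)F^*\ge(1-9/q)F^*\ge(1-\varepsilon)F^*.\qquad\blacksquare$$

## VI. Numerical Results

In this section, we give two exact examples with one cache and one user, whose budgets are $C$ and $U$.

In example 1, all $\lambda_i=1$ and $C=U=1$. Start the method of [1] from the uniform user rates used in its single-cache experiments. The cache responds with uniform rates, and the method stays there with freshness $n/(n+1)^2$. Serving a single file gives $1/4$. The ratio between the two values is unbounded as $n$ grows.

In example 2, $(\lambda_1,\lambda_2)=(27,32)$ and $C=U=43$. Let both nodes use the rates $(27,16)$. Then (3) holds with $\beta_1=\beta_2=1/216$, and the freshness is $13/36\approx0.361$. Since $D(x_1)=1/3$ and $D(x_2)=0$, (4) shows that this is a strict local maximum. By (9), it cannot be the smaller of two roots of $\omega=1$, so it is the best $2$-stationary policy. The other candidate in Theorem 1 serves only file 1 and achieves $(43/70)^2\approx0.377$. That policy is therefore the global optimum.

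## VII. Conclusion and Future Directions

We showed that binary freshness, with Poisson updates and equally important files, can be maximized to any fixed accuracy in polynomial time on every cache tree. For one cache with equally weighted users, the time is also polynomial in $1/\varepsilon$. For a line, it is polynomial in $\log(1/\varepsilon)$, and for distinct change rates we identified the exact optimum.

The exponent in Theorem 4 is large, so that algorithm is not meant for direct implementation. We leave open whether all trees admit a running time polynomial in $1/\varepsilon$, and whether the multi-user system admits one polynomial in $\log(1/\varepsilon)$. Our proofs do not cover file-dependent importance factors, which break Lemma 1, or networks in which a node has several parents.
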